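# Lengths of Proofs of Strong Equivalence in Intermediate Logics: A Dichotomy at KC

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh and Hendriks showed that strong equivalence of propositional logic programs can be verified in any logic between **KC** and **G3**. We compare these logics by the size of their Hilbert-style proofs, for finite first-order programs whose rules may contain quantifiers. Each logic is given the two quantifier axioms that such programs require: constant domains and double negation shift. We show that every logic in the interval other than **KC** simulates **G3** polynomially on equivalences between programs, whereas proofs in **KC** can be non-elementarily longer. For programs without negation the dichotomy covers all intermediate logics: **L** simulates classical logic polynomially if **L** is not contained in **KC**, and otherwise not even elementarily. The lower bound uses disjunctions in heads and universal quantifiers in bodies.

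## 1 Introduction

Two logic programs are *strongly equivalent* if either may be substituted for the other in any larger program without changing its answer sets. Lifschitz, Pearce and Valverde (2001) identified this relation with equivalence in the logic **G3** of here-and-there. A program transformation can therefore be justified by a formal proof. The same holds for first-order programs (Lifschitz et al. 2007), and there are theorem provers for the first-order logic of here-and-there (Otten and Schaub 2026).

Pearce asked how much of **G3** such proofs need. De Jongh and Hendriks (2003) answered the question for propositional rules $A\to B$ with $A,B$ built from $\wedge,\vee,\neg$. The weakest adequate logic is **KC**, intuitionistic logic with the axiom $\neg A\vee\neg\neg A$. Thus all logics between **KC** and **G3** prove the same equivalences between programs. De Jongh and Hendriks also remarked that these logics need not be equally convenient to work with.

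In this paper we ask which of them prove the equivalences *equally quickly*. We consider finite programs in a first-order language without equality or function symbols, and allow $\forall$ and $\exists$ in bodies and heads. For a propositional logic **L**, let $\mathbf L_q$ be its predicate version with the constant domain axiom and the double negation shift. Both axioms are needed for these programs. The argument of de Jongh and Hendriks adapts routinely to show that $\mathbf L_q$ characterizes strong equivalence whenever $\mathbf{KC}\subseteq\mathbf L\subseteq\mathbf{G3}$.

Our main result (theorem 23) is that exactly one logic in this interval is slow. If $\mathbf L\neq\mathbf{KC}$, every $\mathbf{G3}_q$-proof of an equivalence between programs can be replaced by an $\mathbf L_q$-proof of polynomial size, the polynomial depending on **L**. For $\mathbf L=\mathbf{KC}$ the increase is not bounded by any fixed tower of exponentials. Consequently the interval contains no weakest logic with polynomially short proofs.

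This follows from a dichotomy for all intermediate logics (corollary 20). On implications between programs without negation, $\mathbf L_q$ simulates classical logic polynomially if $\mathbf L\not\subseteq\mathbf{KC}$, and has no elementary simulation if $\mathbf L\subseteq\mathbf{KC}$. So **KC** is both the weakest logic that proves all strong equivalences and the strongest logic that is slow on them. Any propositional axiom outside **KC**, however weak, removes the entire gap.

The closest earlier result we know is that of Rathjen (2021). He used the translation of Friedman (1978) to show that classical logic has no superpolynomial speed-up over intuitionistic logic for geometric theories. These are our programs without negation and without universal quantifiers inside bodies and heads. His argument is the first step of our simulation. To handle universal quantifiers we add a forcing translation, a device used for constructivizing classical proofs by Coquand and Hofmann (1999) and Avigad (2000), among others. In pure logic there is no coding of finite sets to serve as forcing conditions. The new point is that an arbitrary axiom outside **KC** lets us manage with conditions of bounded length.

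Our hard programs are duals of the familiar examples for cut elimination (Statman 1979; Orevkov 1979). The lower bounds known for such examples, including those of Aguilera and Baaz (2019), concern cut-free proofs, whereas ours allows arbitrary lemmas. Hrubeš (2007) and Jeřábek (2009) proved exponential lower bounds for propositional intermediate logics with cut. For propositional programs, however, there is no superpolynomial gap between **KC** and **G3** (corollary 25).

## 2 Preliminaries

Formulas are built from predicate letters, variables and individual constants using $\wedge,\vee,\to,\forall,\exists,\bot,\top$. We write $\neg A$ for $A\to\bot$. As in de Jongh and Hendriks (2003), a fragment is named by listing its logical symbols in square brackets. Formulas in $[\wedge,\vee,\forall,\exists,\bot,\top]$ are called *monotone*.

**IPL** is intuitionistic propositional logic. An *intermediate logic* is a consistent extension of it by propositional schemes. **KC** is given by $\neg A\vee\neg\neg A$, and **G3** by $A\vee(A\to B)\vee\neg B$. For Kripke semantics see Chagrov and Zakharyaschev (1997).

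Intuitionistic predicate logic **IQL** has finitely many schemes for **IPL**, the axioms $\forall xA\to A(t)$ and $A(t)\to\exists xA$, modus ponens, and the rules

$$\frac{B\to A}{B\to\forall xA}\qquad\qquad\frac{A\to B}{\exists xA\to B}\qquad(x\text{ not free in }B).$$

Classical predicate logic **CQL** adds $A\vee\neg A$.

**Definition 1.** **CD** is **IQL** with the scheme

$$\forall x(A\vee B)\to\forall xA\vee B\qquad(x\text{ not free in }B).\tag{cd}$$

For an intermediate logic **L**, the system $\mathbf L_q$ is **CD** with all first-order instances of a fixed set of axioms for **L** and the scheme

$$\forall x\neg\neg A\to\neg\neg\forall xA.\tag{dns}$$

Proofs are sequences of formulas, and *size* means number of symbols. One system *simulates* another *polynomially* on a class of formulas if there is a polynomial $p$ such that every formula of the class with a proof of size $s$ in the second system has a proof of size at most $p(s)$ in the first. For an *elementary* simulation, $p$ may be a tower of exponentials of fixed height. We argue freely from assumptions, since natural deduction can be converted into these systems at polynomial cost.

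**Definition 2.** A *rule* is a sentence $\forall\vec x(A\to B)$ whose *body* $A$ and *head* $B$ are in $[\wedge,\vee,\neg,\forall,\exists,\bot,\top]$. A body $\top$ may be omitted. The rule is *negation-free* if $A$ and $B$ are monotone. A *program* is a finite set of rules, identified with their conjunction.

A *here-and-there model* is a Kripke model on a two-element chain with a constant domain. All we need to know about strong equivalence of first-order programs is the following.

**Fact 3** (Lifschitz et al. 2007). *Two programs are strongly equivalent iff they have the same here-and-there models.*

We use two more published results.

**Fact 4** (Jankov 1968; see de Jongh and Yang 2011). *If an intermediate logic is not contained in* **KC**, *it contains a formula of $[\wedge,\vee,\to]$ that is not in* **IPL**.

**Fact 5** (Görnemann 1971). **CD** *is sound and complete for Kripke models with a constant domain.*

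**Lemma 6.** *For negation-free programs $\Pi_1,\Pi_2$, the implication $\Pi_1\to\Pi_2$ is provable in* **CQL** *iff it is provable in* **CD**.

*Proof.* In a model with a constant domain, a world forces a monotone formula iff the classical structure at that world satisfies it. So a world forces a negation-free program iff the structures at that world and all later ones satisfy it. Now apply fact 5. ∎

Hence all systems $\mathbf L_q$ prove the same implications between negation-free programs. The next two sections compare the sizes of their proofs.

## 3 Short proofs in logics not contained in KC

Fix a negation-free program $\Theta$, a monotone sentence $G$, and a **CQL**-proof of $\Theta\to G$ of size $s$. In this section *short* means of size polynomial in $s$ and in the size of the formula proved.

Let $\forall x_1A_1,\dots,\forall x_lA_l$ be the universally quantified subformulas of $G$ and of the bodies and heads in $\Theta$. Let $\widehat A_i$ be the universal closure of $A_i$. Rename the free variables of the $A_i$ into pairwise disjoint tuples $\vec y_i$, and let $\vec y$ be their concatenation. Put

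$$a(\vec y)=\bigvee_{i\le l}\big(A_i(\vec y_i)\wedge(\widehat A_i\to G)\big),\qquad
\Gamma=\Theta\wedge\bigwedge_{i\le l}\big(\widehat A_i\vee(\widehat A_i\to G)\big).$$

The universal closure of each disjunct of $a$ implies $G$. The disjuncts share no free variables, so **CD** has a short proof of

$$\forall\vec y\,a(\vec y)\to G.\tag{1}$$

Moreover $((B\vee(B\to G))\to G)\to G$ is intuitionistically valid. A short proof of $\Gamma\to G$ therefore gives a short proof of $\Theta\to G$.

Let $f$ be a new propositional letter, and write $\nabla B$ for $(B\to f)\to f$. The first lemma isolates what the Friedman translation lacks in the presence of universal quantifiers.

**Lemma 7.** *Let $\mathrm{St}$ be the sentence $\forall\vec y\,(\nabla a(\vec y)\to a(\vec y)\vee f)$. There is a short* **CD**-*proof of*

$$\Gamma\wedge(G\to f)\wedge\mathrm{St}\to f.$$

*If $l=0$, there is a short* **IQL**-*proof of $\Theta\to G$.*

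*Proof.* Let $B^\nabla$ result from $B$ by putting $\nabla$ before every atomic formula (including $\bot$ and $\top$), disjunction and existential quantifier. This is the Gödel–Gentzen translation with $f$ as falsum. Applied line by line to the given proof, it yields a short **IQL**-proof of $\Theta^\nabla\to G^\nabla$.

Assume $\Gamma$, $G\to f$ and $\mathrm{St}$. We first derive, for each $i$,

$$\forall\vec y_i\,(\nabla A_i\to A_i\vee f).\tag{2}$$

If $\widehat A_i$ holds, this is trivial. In the other case provided by $\Gamma$ we have $\widehat A_i\to G$, and hence $A_i(\vec y_i)\to a(\vec y)$. Then $\nabla A_i(\vec y_i)$ gives $a(\vec y)\vee f$ for all values of the other tuples $\vec y_j$. Quantifying those tuples and using (cd), we obtain $A_i(\vec y_i)\vee G\vee f$. This proves (2).

Next we show $B^\nabla\leftrightarrow\nabla B$ for every subformula $B$ of $G$ or of a body or head in $\Theta$. The induction steps for $\wedge,\vee,\exists$ are intuitionistic, and so is $\nabla\forall x_iA_i\to\forall x_i\nabla A_i$. Conversely, $\forall x_i\nabla A_i$ gives $\forall x_i(A_i\vee f)$ by (2), then $\forall x_iA_i\vee f$ by (cd), and so $\nabla\forall x_iA_i$.

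Since $A\to B$ implies $\nabla A\to\nabla B$, we now have $\Theta^\nabla$. Hence $\nabla G$, and so $f$.

If $l=0$, the argument uses only $\Theta$ and $G\to f$, and stays within **IQL**. Substituting $G$ for $f$ proves the last claim. ∎

For $k\ge1$ and $\vec u=(\vec u_1,\dots,\vec u_k)$, let $a_k(\vec u)=a(\vec u_1)\vee\dots\vee a(\vec u_k)$. Let $g$ be $G$, or a disjunction having $G$ as a disjunct. With $\vec z,\vec v$ not occurring in $g$, define

$$K_{k,g}(\vec z)\;=\;\forall\vec v\,\Big(\big(a_{k+1}(\vec z)\to g\vee a_k(\vec v)\big)\to g\vee a_k(\vec v)\Big).$$

In a Kripke model this says that one of the $k+1$ instances of $a$ in the block $a_{k+1}(\vec z)$ can be made true while $g$, and any $k$ instances that are still false, remain false. The next lemma says that in proving $g$ we may assume that such a block exists and is still false.

**Lemma 8.** *There is a short* **CD**-*proof of*

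$$\Gamma\wedge\forall\vec z\,\big(K_{k,g}(\vec z)\to g\vee a_{k+1}(\vec z)\big)\to g.$$

*Proof.* Put $c(\vec u)=g\vee a_k(\vec u)$, and write $\vec u\preceq\vec v$ for the formula $c(\vec u)\to c(\vec v)$. This relation is provably reflexive and transitive. We may suppose that no variable of $c$ occurs in the proof given by lemma 7. For the formulas $B$ of that proof, define $B[\vec u]$ as follows:

1. $f[\vec u]=c(\vec u)$;
2. the other atomic formulas, $\bot$ and $\top$ are unchanged;
3. $[\vec u]$ commutes with $\wedge,\vee,\forall,\exists$;
4. $(A\to B)[\vec u]=\forall\vec v\,(\vec u\preceq\vec v\wedge A[\vec v]\to B[\vec v])$, with $\vec v$ new.

These are the Kripke clauses for a constant domain, written inside the logic. The size of $B[\vec u]$ is $O(|B|\cdot|c|)$. Induction on $B$ gives short proofs of

$$\vec u\preceq\vec v\wedge B[\vec u]\to B[\vec v],\qquad\text{and of}\qquad B[\vec u]\leftrightarrow B\quad\text{if $f$ does not occur in $B$.}$$

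The usual verification that the axioms and rules of **IQL** are sound for Kripke models is intuitionistic. It uses only this persistence property and the preorder laws. The translation of an instance of (cd) follows from the instance of (cd) for $A[\vec v]$ and $B[\vec v]$. So for each line $B$ of the proof in lemma 7 we obtain a short **CD**-proof of $\forall\vec u\,B[\vec u]$. Since $G$ implies every $c(\vec v)$, the last line yields

$$\Gamma\wedge\mathrm{St}[\vec u]\to c(\vec u).\tag{3}$$

We compute $\mathrm{St}[\vec u]$. The formula $(a(\vec y)\to f)[\vec w]$ is equivalent to $a(\vec y)\to c(\vec w)$. Therefore $(\nabla a(\vec y))[\vec v]$ is equivalent to

$$\forall\vec w\,\Big(\big(c(\vec v)\to c(\vec w)\big)\wedge\big(a(\vec y)\to c(\vec w)\big)\to c(\vec w)\Big).$$

Because $g$ implies $c(\vec w)$, this is equivalent to $K_{k,g}(\vec v,\vec y)$. Also $(a(\vec y)\vee f)[\vec v]$ is equivalent to $g\vee a_{k+1}(\vec v,\vec y)$.

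Thus the second assumption of the lemma implies $\mathrm{St}[\vec u]$ for all $\vec u$, and (3) gives $\forall\vec u\,c(\vec u)$. In particular $\forall\vec y\,(g\vee a(\vec y))$. By (cd) and (1) we obtain $g\vee G$, and hence $g$. ∎

We will choose several blocks in succession, each smaller than the one before. The following propositional lemma shows that such a sequence of blocks refutes any prescribed non-theorem of **IPL** in $[\wedge,\vee,\to]$. Its proof uses a partial p-morphism, as in the theory of Jankov and canonical formulas (Chagrov and Zakharyaschev 1997).

**Lemma 9.** *Let $\alpha\in[\wedge,\vee,\to]$ be a propositional formula not in* **IPL**. *There are a number $m$, sets $J_i\subseteq\{i+1,\dots,m\}$ for $1\le i\le m$, and a substitution instance $\alpha'$ of $\alpha$ in letters $q,b_1,\dots,b_m$ such that, with*

$$d_i=q\vee b_1\vee\dots\vee b_{i-1}\vee\bigvee_{j\in J_i}b_j,$$

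*we have*

$$\vdash_{\mathbf{IPL}}\ \alpha'\wedge\bigwedge_{i=1}^m\big((b_i\to d_i)\to d_i\big)\to q\vee b_1\vee\dots\vee b_m.$$

*Proof.* Take a model on a finite tree whose root does not force $\alpha$. Write $\sqsubseteq$ for its order and $x\sqcap y$ for the last common ancestor of $x$ and $y$. Call the root $0$. Number the other nodes $1,\dots,m$ so that each has a smaller number than its proper ancestors other than the root. For every node $x$ put

$$d_x=q\vee\bigvee\{b_y\mid y\not\sqsubseteq x\}.$$

For $x\ge1$ this has the required form, and $d_0=q\vee b_1\vee\dots\vee b_m$. In **IPL** we have:

- $d_y\to d_x$ if $x\sqsubseteq y$;
- $d_{x\sqcap y}\leftrightarrow d_x\vee d_y$;
- $d_x\leftrightarrow d_y\vee b_y$ if $y$ is a child of $x$.

Let $\beta'$ result from $\beta$ by substituting $\bigwedge\{d_x\mid x\not\models p\}$ for each letter $p$.

Consider any Kripke model whose root $w$ forces all the formulas $(b_i\to d_i)\to d_i$ but does not force $d_0$. We must show $w\not\models\alpha'$.

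Let $U$ be the set of worlds at which some $d_x$ fails. This set is downward closed. By the first two properties above, each $v\in U$ has a node $\mu(v)$ such that

$$v\not\models d_x\iff\mu(v)\sqsubseteq x.$$

The map $\mu$ preserves the order, and $\mu(w)=0$.

Suppose $\mu(v)=x$ and $y$ is a child of $x$. Then $v\not\models d_y$, so $v\not\models b_y\to d_y$. Choose $v'\ge v$ forcing $b_y$ but not $d_y$. Then $v'\models d_x$. Thus $\mu(v')\sqsubseteq y$ and $\mu(v')\not\sqsubseteq x$, which means $\mu(v')=y$. By iteration, every node above $\mu(v)$ is the image of a world above $v$.

Outside $U$ all the $d_x$ hold, and hence so does $\beta'$ for every $\beta\in[\wedge,\vee,\to]$. For such $\beta$ and for $v\in U$, induction now gives

$$v\models\beta'\iff\mu(v)\models\beta.$$

For letters this follows from the definition of $\mu$, and the cases $\wedge,\vee$ are immediate. A counterexample to an implication above $v$ must lie in $U$, and $\mu$ sends it to a counterexample above $\mu(v)$. A counterexample above $\mu(v)$ lifts to one above $v$ by the preceding paragraph. Taking $v=w$ and $\beta=\alpha$ completes the proof. ∎

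**Theorem 10.** *If* **L** *is an intermediate logic not contained in* **KC**, *then $\mathbf L_q$ simulates* **CQL** *polynomially on implications between negation-free programs.*

*Proof.* The rules of the conclusion can be treated one at a time. To derive $\forall\vec x(A\to B)$, replace $\vec x$ by new constants and add $A$ to the premises. So it suffices to find a short $\mathbf L_q$-proof of $\Gamma\to G$ in the situation fixed at the start of this section.

By fact 4, **L** contains some $\alpha\in[\wedge,\vee,\to]$ outside **IPL**. Apply lemma 9 to $\alpha$. The number $m$, a proof of $\alpha$ in **L**, and a proof of the formula in that lemma depend on **L** only.

For $1\le i\le m$ let $k_i=2^{m-i+1}-1$. With disjoint tuples of new variables $\vec z_i$, substitute

$$q:=G,\qquad b_i:=a_{k_i+1}(\vec z_i),$$

keeping the names $b_i,d_i,\alpha'$ for the resulting formulas. Put

$$g_i=G\vee b_1\vee\dots\vee b_{i-1}\quad(1\le i\le m+1),\qquad K_i=K_{k_i,g_i}(\vec z_i)\quad(1\le i\le m).$$

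All these formulas have size polynomial in $s$.

We claim that $K_i$ implies $(b_i\to d_i)\to d_i$. The blocks $b_j$ with $j>i$ together contain $2^{m-i+1}-2<k_i$ instances of $a$. So, for a new tuple $\vec y$, we can choose $\vec v$ such that $g_i\vee a_{k_i}(\vec v)$ is equivalent to $d_i\vee a(\vec y)$: list the tuples of the blocks $b_j$ with $j\in J_i$, and fill the remaining places with $\vec y$. From $K_i$ and $b_i\to d_i$ we then get $\forall\vec y\,(d_i\vee a(\vec y))$. By (cd) and (1), $d_i$ follows.

Since $\alpha'$ is an instance of a theorem of **L**, lemma 9 now gives a short proof of

$$\Gamma\wedge K_1\wedge\dots\wedge K_i\to g_{i+1}\tag{4}$$

for $i=m$. Suppose we have (4) for some $i\ge1$. The variables $\vec z_i$ are not free in $\Gamma,K_1,\dots,K_{i-1}$, so these formulas imply $\forall\vec z_i\,(K_i\to g_i\vee b_i)$. By lemma 8 they imply $g_i$, which is (4) for $i-1$.

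Each of the $m$ steps adds a short proof. For $i=0$, formula (4) is $\Gamma\to G$. ∎

Note that this proof does not use (dns). Beyond **CD** it needs just one instance of $\alpha$ for each rule derived.

## 4 Long proofs in KC

The *dual* $A^\partial$ of a monotone formula $A$ is obtained by interchanging $\wedge$ with $\vee$, $\forall$ with $\exists$, and $\bot$ with $\top$. Let $\Sigma$ consist of the universal closures of the implications $A\to B$ on the left below. Let $\Lambda$ consist of the closures of the corresponding implications $B^\partial\to A^\partial$ on the right.

| | $\Sigma$ | $\Lambda$ |
|---|---|---|
| (a) | $R\to\exists x\,Z(x)$ | $\forall x\,Z(x)\to R$ |
| (b) | $Z(x)\to N(x)$ | $N(x)\to Z(x)$ |
| (c) | $N(x)\to\exists y\,S(x,y)$ | $\forall y\,S(x,y)\to N(x)$ |
| (d) | $S(x,y)\to N(y)$ | $N(y)\to S(x,y)$ |
| (e) | $Z(y)\wedge S(x,z)\to E(y,x,z)$ | $E(y,x,z)\to Z(y)\vee S(x,z)$ |
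| (f) | $S(y,y')\wedge E(y,x,w)\wedge E(y,w,z)\to E(y',x,z)$ | $E(y',x,z)\to S(y,y')\vee E(y,x,w)\vee E(y,w,z)$ |

On the left one may read $Z$ as zero, $N$ as number, $S$ as successor, and $E(y,x,z)$ as $x+2^y=z$. Let

$$\delta_n=\forall x_0\dots x_n\,\big(Z(x_0)\vee E(x_0,x_0,x_1)\vee E(x_1,x_0,x_2)\vee\dots\vee E(x_{n-1},x_0,x_n)\big),$$

and let $\Lambda_n=\Lambda\cup\{\delta_n\}$. This is a negation-free program of size $O(n)$. Put $t_0=0$ and $t_{i+1}=2^{t_i}$.

The first lemma is the standard argument for Orevkov's example.

**Lemma 11.** *$\Lambda_n\to R$ has a* **CQL**-*proof of size $2^{O(n)}$.*

*Proof.* It suffices to derive $\delta_n^\partial$ from $\Sigma$ and $R$. Replacing every atom by its negation and contraposing then gives the lemma. Define

$$I_0(y)=N(y),\qquad I_{i+1}(y)=N(y)\wedge\forall x\,\big(I_i(x)\to\exists z\,(I_i(z)\wedge E(y,x,z))\big).$$

We prove successively for $i\le n$ that $Z(y)\to I_i(y)$ and $I_i(y)\wedge S(y,y')\to I_i(y')$.

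For $i=0$ use (b) and (d). These also supply the conjunct $N$ at later stages. Suppose $Z(y)$ and $I_i(x)$. By (c) there is a $z$ with $S(x,z)$. Then $I_i(z)$ holds, and (e) gives $E(y,x,z)$. So $I_{i+1}(y)$. For closure of $I_{i+1}$ under $S$, apply $I_{i+1}(y)$ twice and use (f).

By (a), choose $x_0$ with $Z(x_0)$. It satisfies all of $I_0,\dots,I_n$. For $i<n$, from $I_{n-i}(x_i)$ and $I_{n-i-1}(x_0)$ we obtain an $x_{i+1}$ with $I_{n-i-1}(x_{i+1})$ and $E(x_i,x_0,x_{i+1})$. This proves $\delta_n^\partial$. There are polynomially many steps, on formulas of size $2^{O(n)}$. ∎

By lemma 6, $\Lambda_n\to R$ is provable in $\mathbf{KC}_q$, so no model of that system refutes it. We will construct a countermodel that satisfies all of $\mathbf{KC}_q$ except the very large instances of (cd). Its worlds are conjunctive queries, ordered by a bounded version of the chase of database theory.

Let $D$ be the infinite set of individual constants, and let $\operatorname{con}(A)$ be the set of constants in $A$. A *query* is a sentence $\exists\vec x\,(P_1\wedge\dots\wedge P_r)$, where the $P_i$ are atoms in $R,Z,N,S,E$. Its *length* is $r$, and the query of length $0$ is $\top$. We disregard vacuous quantifiers, the names of bound variables, and the order of quantifiers and conjuncts. Any sentence of $[\wedge,\exists]$ in these letters is regarded as a query by moving its quantifiers to the front.

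For a query $F$ and a set $C\subseteq D$, let $F|C$ be the query obtained by turning the constants outside $C$ into distinct existentially quantified variables.

**Definition 12.** A *$d$-chain* is a sequence $X_0,\dots,X_d$ of classical structures with the same domain, the same interpretation of the constants, and increasing relations, subject to the following condition. For $i<d$, any assignment that satisfies the premise of an implication of $\Sigma$ in $X_i$ satisfies its conclusion in $X_{i+1}$.

For queries $F,H$ we write $F\Rightarrow_dH$ if $X_0\models F$ implies $X_d\models H$ for every $d$-chain.

Fix a sufficiently large $n$, and put

$$s=t_{n-4},\qquad M=(s+1)^{s+1}.$$

Let $W$ be the set of queries of length at most $M$. It contains $\delta_n^\partial$.

**Lemma 13.** *There is a preorder $\Rightarrow$ on $W$, invariant under permutations of $D$, with the following properties.*

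1. *$F\Rightarrow H$ whenever $F\to H$ is classically valid or is a closed instance of an implication of $\Sigma$.*
2. *If $F\Rightarrow H_1$, $F\Rightarrow H_2$ and $H_1\wedge H_2\in W$, then $F\Rightarrow H_1\wedge H_2$.*
3. *If $F\Rightarrow H$, then $F|C\Rightarrow H|C$.*
4. *If $F\Rightarrow H$, then $\operatorname{con}(H)\subseteq\operatorname{con}(F)$. If $\top\Rightarrow H$, then $H=\top$.*
5. *$R\not\Rightarrow\delta_n^\partial$.*

*Proof.* The relations $\Rightarrow_d$ are invariant under permutations of $D$ and increase with $d$. Also $F\Rightarrow_dH\Rightarrow_dH'$ implies $F\Rightarrow_{2d}H'$.

A pair of queries from $W$ has at most $2M$ atoms and $6M$ argument places. Up to a permutation of $D$, each place holds one of $6M$ constants or $6M$ variables. So $W\times W$ has at most $(6(12M)^3)^{2M}\le2^{M^2}$ orbits. It follows that, for some $i\le2^{M^2}$, the relations $\Rightarrow_{2^i}$ and $\Rightarrow_{2^{i+1}}$ agree on $W$.

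Let $d=2^i$, and let $\Rightarrow$ be the restriction of $\Rightarrow_d$ to $W$. It is reflexive and transitive. For large $n$ we have $M^2<2^{2^s}=t_{n-2}$, and therefore $1\le d<t_n$.

Properties 1 and 2 are immediate from definition 12. For 3, take a chain with $X_0\models F|C$. Reinterpret the constants outside $C$ so that $X_0\models F$. Then $X_d\models H$, and so $X_d\models H|C$ under the original interpretation.

For 4, consider the structure on $\{0,1\}$ in which $R$ is true and each other relation holds just of the tuple of zeros. It is a model of $\Sigma$, so repeating it gives a chain. Interpret the constants of $F$ as $0$ and all others as $1$. Then $F$ is true, while a query containing any other constant is false. For the second assertion, use the model of $\Sigma$ in which every atom is false.

For 5, let $X_i$ have the natural numbers as its domain, with $R$ true, $Z=\{0\}$, $N=\{0,\dots,i\}$ and

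$$S=\{(x,x+1)\mid x<i\},\qquad E=\{(y,x,z)\mid x+2^y=z\le i\}.$$

These structures form a chain. Witnesses for $\delta_n^\partial$ in $X_d$ would have to satisfy $x_n=t_n\le d$, which is impossible. ∎

It is convenient to define failure at a world rather than truth.

**Definition 14.** For $F\in W$ and a sentence $A$, the relation $F\dashv A$ ($F$ *refutes* $A$) is defined by recursion on the number of logical symbols in $A$.

1. For an atom $P$ in $R,Z,N,S,E$: $F\dashv P$ iff $F\Rightarrow P$. Every $F$ refutes $\bot$. No $F$ refutes $\top$ or an atom with another predicate letter.
2. $F\dashv A\wedge B$ iff $F\dashv A$ or $F\dashv B$.
3. $F\dashv A\vee B$ iff $F\dashv A$ and $F\dashv B$.
4. $F\dashv A\to B$ iff some $H\in W$ with $F\Rightarrow H$ refutes $B$ but not $A$.
5. $F\dashv\exists xA$ iff $F\dashv A(e)$ for all $e\in D$.
6. $F\dashv\forall xA$ iff there are $H\in W$ and $e\in D$ with $H\dashv A(e)$ and $F\Rightarrow H|\operatorname{con}(\forall xA)$.

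A formula is *valid* if none of its closed instances is refuted by any $F\in W$.

Clause 6 allows a counterexample to a universal statement to exist without having a name. A direct induction shows that refutation is invariant under permutations of $D$. It also shows *persistence*: if $F\Rightarrow H$ and $H\dashv A$, then $F\dashv A$. A sentence $A\to B$ is valid iff every query that refutes $B$ refutes $A$.

**Lemma 15.** *If $F\dashv A$ and $\operatorname{con}(A)\subseteq C$, then $F|C\dashv A$.*

*Proof.* We use induction on $A$. For atoms and universal formulas apply lemma 13(3). The cases $\bot,\top,\wedge,\vee$ are immediate.

Suppose $F\Rightarrow H$, where $H$ refutes $B_2$ but not $B_1$. Then $H|C$ refutes $B_2$ by induction. It does not refute $B_1$, because $H\Rightarrow H|C$. Since $F|C\Rightarrow H|C$, we have $F|C\dashv B_1\to B_2$.

Let $A=\exists xB$. By persistence we may take $C=\operatorname{con}(A)$. For $e\in C$, induction gives $F|C\dashv B(e)$. For $e$ outside $C\cup\operatorname{con}(F)$, it shows that $F|(C\cup\{e\})=F|C$ refutes $B(e)$. Permutations fixing $C$ extend this to all $e\notin C$. ∎

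The next lemma is the reason why arbitrary lemmas do not shorten proofs in $\mathbf{KC}_q$ by much: a small sentence can be refuted by a small query, however its implications and quantifiers are nested.

**Lemma 16.** *Let $A$ be a sentence of size at most $s$ with $r$ connectives and quantifiers. If $F\dashv A$, there is an $H$ of length at most $(s+1)^r$ such that $F\Rightarrow H$, $H\dashv A$ and $\operatorname{con}(H)\subseteq\operatorname{con}(A)$.*

*Proof.* We use induction on $r$. The condition on constants can always be met at the end by lemma 15. All the conjunctions formed below have length at most $(s+1)^r\le M$, so lemma 13(2) applies to them.

For an atom take the atom itself, and for $\bot$ take $\top$. For a conjunction take the query obtained for a refuted conjunct. For a disjunction take the conjunction of the queries obtained for the disjuncts.

Let $A=B_1\to B_2$, and let $F\Rightarrow F'$, where $F'$ refutes $B_2$ but not $B_1$. Take the query $H$ obtained for $F'$ and $B_2$. By persistence it does not refute $B_1$. Hence it refutes $A$.

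Let $A=\forall xB$ and $C=\operatorname{con}(A)$, with $F'\dashv B(e)$ and $F\Rightarrow F'|C$. Take the query $H'$ obtained for $F'$ and $B(e)$. Then $F\Rightarrow H'|C$ by lemma 13(3), and $H'|C\dashv A$.

Let $A=\exists xB$ and $C=\operatorname{con}(A)$. Choose $e_0\notin C\cup\operatorname{con}(F)$. For each $e\in C\cup\{e_0\}$ take the query $H_e$ obtained for $F$ and $B(e)$. By lemma 13(4), $e_0$ does not occur in $H_{e_0}$, so $\operatorname{con}(H_{e_0})\subseteq C$. By invariance under permutations, $H_{e_0}$ refutes $B(e)$ for every $e\notin C$. The conjunction of the at most $s+1$ queries $H_e$ therefore refutes $A$. ∎

**Lemma 17.** *All instances of theorems of* **KC**, *the quantifier axioms of* **IQL**, *all instances of* (dns), *and all instances of* (cd) *of size at most $s$ are valid. The rules of* **IQL** *preserve validity.*

*Proof.* We consider closed instances throughout. Non-refutation obeys the Kripke clauses for the connectives on the preorder $(W,\Rightarrow)$, which has $\top$ as its last element. This takes care of **KC** and modus ponens.

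The axiom $A(e)\to\exists xA$ is valid by clause 5. The axiom $\forall xA\to A(e)$ is valid by clause 6, since $F\Rightarrow F|C$ for all $C$. The rule for $\exists$ is sound by clause 5.

For the rule for $\forall$, suppose that $B\to A(e)$ is valid for all $e$. Let $C=\operatorname{con}(\forall xA)$, and let $H\dashv A(e)$ with $F\Rightarrow H|C$. By applying to $H$ and $e$ a permutation that fixes $C$ pointwise, we can arrange that

$$\operatorname{con}(H)\cap\operatorname{con}(B)\subseteq C.\tag{5}$$

This does not change $H|C$. Now $H\dashv B$. By lemma 15, $H|(C\cup\operatorname{con}(B))=H|C$ refutes $B$. Hence $F\dashv B$.

For (dns), let $F\dashv\neg\neg\forall xA$. Then $\top\dashv\forall xA$. By lemma 13(4), the query $H$ in clause 6 must be $\top$, so $\top\dashv A(e)$ for some $e$. Thus $F\dashv\neg\neg A(e)$, and hence $F\dashv\forall x\neg\neg A$.

For an instance of (cd) of size at most $s$, let $F$ refute both $\forall xA$ and $B$. Put $C=\operatorname{con}(\forall xA)$. By clause 6 and lemmas 16 and 13(3), there are $e$ and an $H$ of length at most $(s+1)^s$ with $H\dashv A(e)$ and $F\Rightarrow H|C$. As before, we may assume (5). Lemma 16 also gives an $H'$ of length at most $(s+1)^s$ with $F\Rightarrow H'$, $H'\dashv B$ and $\operatorname{con}(H')\subseteq\operatorname{con}(B)$.

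The query $H\wedge H'$ lies in $W$ and refutes $A(e)\vee B$. Moreover

$$F\;\Rightarrow\;(H|C)\wedge H'\;=\;(H\wedge H')\,|\,(C\cup\operatorname{con}(B)).$$

So $F\dashv\forall x(A\vee B)$. ∎

**Lemma 18.** *The query $R$ refutes $\Lambda_n\to R$.*

*Proof.* Let $A\in[\vee,\forall]$ be a sentence in $R,Z,N,S,E$ with at most $M$ occurrences of atoms. We show by induction that

$$F\dashv A\iff F\Rightarrow A^\partial.\tag{6}$$

For atoms this is the definition, and for disjunctions it follows from lemma 13(1,2). Let $A=\forall xB$ and $C=\operatorname{con}(A)$. If $H\dashv B(e)$ and $F\Rightarrow H|C$, then

$$F\Rightarrow H|C\Rightarrow B(e)^\partial|C\Rightarrow A^\partial.$$

Conversely, take $e\notin C$ and $H=B(e)^\partial$. Then $H\dashv B(e)$ and $H|C=A^\partial$. This proves (6).

By (6) and lemma 13(1), a query that refutes the head of a closed instance of a rule of $\Lambda$ also refutes its body. So these instances are valid, and by clause 6 so are their universal closures. By (6) and lemma 13(5), $R$ does not refute $\delta_n$. Hence the query $R$ does not refute $\Lambda_n$, while it does refute the atom $R$. ∎

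**Theorem 19.** *For all sufficiently large $n$, every $\mathbf{KC}_q$-proof of $\Lambda_n\to R$ contains an instance of* (cd) *of size greater than $t_{n-4}$. This remains true if all instances of theorems of* **KC** *are admitted as axioms.*

*Proof.* Otherwise every line of the proof would be valid by lemma 17, contradicting lemma 18. ∎

**Corollary 20.** *For an intermediate logic* **L** *the following are equivalent.*

1. *$\mathbf L_q$ simulates* **CQL** *polynomially on implications between negation-free programs.*
2. *$\mathbf L_q$ simulates* **CQL** *elementarily on these implications.*
3. *$\mathbf L\not\subseteq\mathbf{KC}$.*

*Proof.* Clearly 1 implies 2, and 3 implies 1 by theorem 10. No elementary function of $2^{O(n)}$ bounds $t_{n-4}$, so lemma 11 and theorem 19 show that 2 implies 3. ∎

## 5 Strong equivalence between KC and G3

To treat negation we use a variant of the classical encoding of here-and-there (Lin 2002; Pearce et al. 2009).

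For every predicate letter $P$ take new letters $P^+$ and $P^-$. For any formula $A$, let $A^+$ be its classical negation normal form, with $P^+$ in place of unnegated occurrences of $P$ and $P^-$ in place of $\neg P$. Let $A^-=(\neg A)^+$. Define $A^h$ by leaving atoms, $\bot$ and $\top$ unchanged, commuting with $\wedge,\vee,\forall,\exists$, and putting

$$(\neg A)^h=A^-,\qquad(A\to B)^h=(A^h\to B^h)\wedge(A\to B)^+\quad\text{if }B\ne\bot.$$

The size of $A^h$ is at most quadratic in that of $A$.

For a program $\Pi$, let $\Pi^*$ contain $\forall\vec x(A^h\to B^h)$ and $\forall\vec x(A^+\to B^+)$ for each rule $\forall\vec x(A\to B)$ of $\Pi$. Given $\Pi_1$ and $\Pi_2$, let $\Delta$ contain, for each of their predicate letters, the universal closures of

$$P^+(\vec x)\vee P^-(\vec x),\qquad P^+(\vec x)\wedge P^-(\vec x)\to\bot,\qquad P(\vec x)\to P^+(\vec x).$$

The programs $\Pi_1^*$, $\Pi_2^*$ and $\Delta$ are negation-free.

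**Lemma 21.** *Let $\Pi_1,\Pi_2$ be programs, and let $\Phi$ be $\Delta\wedge\Pi_1^*\to\Pi_2^*$.*

1. *$\Phi$ is classically valid iff every here-and-there model of $\Pi_1$ is a model of $\Pi_2$.*
2. *A $\mathbf{G3}_q$-proof of $\Pi_1\to\Pi_2$ can be converted into a* **CQL**-*proof of $\Phi$ with polynomial increase in size.*
3. *If $\mathbf{KC}\subseteq\mathbf L$, an $\mathbf L_q$-proof of $\Phi$ can be converted into an $\mathbf L_q$-proof of $\Pi_1\to\Pi_2$ with polynomial increase in size.*

*Proof.* 1. Classical models of $\Delta$ correspond to here-and-there models, with $P$ describing the lower world and $P^+$ the upper one. By induction, $A^+$ expresses truth of $A$ at the upper world and $A^h$ truth at the lower one. So $\Pi^*$ expresses that $\Pi$ holds in the model.

2. First replace all atoms with predicate letters foreign to the programs by $\bot$. From $\Delta$ there are classical proofs of polynomial size of $A^-\leftrightarrow\neg A^+$, of $A^h\to A^+$, and of $\Pi_i^h\leftrightarrow\Pi_i^*$. In particular, the clause for $(A\to B)^h$ provably holds for $B=\bot$ as well.

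We derive $\Delta\to A^h$ for each line $A$ of the given proof. For each of the finitely many axiom schemes, the statement that it holds in here-and-there models is a fixed classically valid scheme. Its instances give the translated axioms, by the formulas just mentioned. The three rules translate directly.

3. Substitute $\neg\neg P$ for $P^+$ and $\neg P$ for $P^-$ throughout the proof. The system $\mathbf{KC}_q$ proves the De Morgan laws for $\wedge,\vee,\forall,\exists$. The only one that uses the extra quantifier axioms is $\neg\forall xA\to\exists x\neg A$. To obtain it, derive $\forall x(\neg\neg A\vee\exists x\neg A)$ from weak excluded middle, and apply (cd) and (dns).

For bodies and heads $A$, induction now gives proofs of polynomial size that the substituted forms of $A^+$, $A^-$ and $A^h$ are equivalent to $\neg\neg A$, $\neg A$ and $A$ respectively. Thus $\Delta$ becomes provable, and $\Pi_i^*$ becomes equivalent to $\Pi_i$. ∎

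The theorem of de Jongh and Hendriks carries over to our programs as follows.

**Lemma 22.** *Let $\mathbf{KC}\subseteq\mathbf L\subseteq\mathbf{G3}$. Programs $\Pi_1$ and $\Pi_2$ are strongly equivalent iff $\mathbf L_q$ proves $\Pi_1\leftrightarrow\Pi_2$. Every extension of* **IQL** *by schemes that has this property contains $\mathbf{KC}_q$.*

*Proof.* The system $\mathbf L_q$ is sound for here-and-there models, so one direction follows from fact 3. For the other, combine fact 3 with lemmas 21(1), 6 and 21(3).

The instances of $\neg A\vee\neg\neg A$, (cd) and (dns) with atomic $A$ and $B$ are, after universal closure, rules. Each is strongly equivalent to the empty program, which proves the last claim. ∎

We can now state the main result.

**Theorem 23.** *Let $\mathbf{KC}\subseteq\mathbf L\subseteq\mathbf{G3}$.*

1. *If $\mathbf L\ne\mathbf{KC}$, then $\mathbf L_q$ simulates $\mathbf{G3}_q$ polynomially on equivalences between programs.*
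2. *The programs $\Lambda_n$ and $\Lambda_n\cup\{R\}$ are strongly equivalent. If $\mathbf L\neq\mathbf{KC}$, their equivalence has $\mathbf L_q$-proofs of size $2^{O(n)}$. For large $n$, every $\mathbf{KC}_q$-proof of it has size greater than $t_{n-4}$.*

*In particular, $\mathbf{KC}_q$ does not simulate $\mathbf{G3}_q$ elementarily on equivalences between programs.*

*Proof.* For 1, apply lemma 21(2), theorem 10 and lemma 21(3) to each direction of the equivalence.

For 2, the equivalence and the implication $\Lambda_n\to R$ are derivable from each other by short propositional proofs. The upper bound follows from lemma 11 and theorem 10, strong equivalence from lemma 22, and the lower bound from theorem 19. ∎

Lemma 21(2) uses nothing about $\mathbf{G3}_q$ except that it has finitely many schemes, all sound for here-and-there models. So the choice of axioms for that logic does not affect the first part of the theorem. The proof also shows that each $\mathbf L_q$ in that part simulates classical proofs of the encoding $\Phi$ polynomially.

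**Corollary 24.** *Among the logics* **L** *between* **KC** *and* **G3** *for which $\mathbf L_q$ simulates $\mathbf{G3}_q$ polynomially on equivalences between programs, there is no weakest one. The same holds for elementary simulation.*

*Proof.* By theorem 23, in both cases these are all the logics in the interval except **KC**. They include the logic of each finite rooted frame with a last element and at least two worlds. The intersection of the logics of these frames is **KC**. ∎

**Corollary 25.** *On equivalences between programs with quantifier-free bodies and heads, and in particular between propositional programs, $\mathbf{KC}_q$ simulates $\mathbf{G3}_q$ polynomially.*

*Proof.* The bodies and heads in $\Delta$, $\Pi_1^*$ and $\Pi_2^*$ are then quantifier-free as well. In the proof of theorem 23(1) we can therefore use the case $l=0$ of lemma 7, one rule at a time, in place of theorem 10. ∎

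Observe that $\Lambda_n$ leaves the language of corollary 25 only in its rules (a) and (c), whose bodies are universally quantified atoms. Two such rules are thus enough to separate **KC** from every stronger logic. The programs $\Lambda_n$ also have disjunctive heads. We do not know whether a non-elementary gap between $\mathbf{KC}_q$ and $\mathbf{G3}_q$ occurs for normal programs with universally quantified atoms in their bodies.
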